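# A short proof of the recovery bounds for relaxed $\ell_1$ analysis minimization, and their correction for $\ell_q$ with $q<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Zhang, Liu and Wang stated two error bounds for relaxed $\ell_q$ analysis minimization ($0<q\le1$) with a tight frame $D$. One assumes a robust $D$-null space property and the other assumes the $D$-restricted isometry property. For $q=1$ we prove both bounds in full by a short elementary argument, which needs no optimality conditions, no partition into blocks and no convex decomposition into sparse vectors. For every $0<q<1$ we show that both bounds are false as stated. The same short argument proves corrected bounds for the penalty $\lambda\|z\|_q^q$. In these, $\lambda$ is replaced by $\lambda^{1/(2-q)}$ and a noise term is added, and neither change can be omitted. Our assumption on the matrix is either a null space constant $\gamma<3^{-1/q}$ or $\delta_{2k}<1/\sqrt{10}$.

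**Key words.** Compressed sensing; Tight frame; Relaxed $\ell_q$ analysis minimization; Robust $D$-null space property; $D$-restricted isometry property.

## 1 Introduction

Compressed sensing seeks a signal $x\in\mathbb R^n$ from the data
$$b=Ax+w,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ is known, $m$ is typically much smaller than $n$, and $w$ is noise. In the analysis model the prior information is that $D^*x$ is nearly sparse. Throughout, $D\in\mathbb R^{n\times p}$ is a tight frame, meaning $DD^*=I$. Hence $\|D^*y\|_2=\|y\|_2$ and $\|Du\|_2\le\|u\|_2$. The usual assumption on $A$ comes from [2].

**Definition 1.1.** *($D$-RIP). The constant $\delta_k$ is the least $\delta\ge0$ such that, for every $k$-sparse $u\in\mathbb R^p$,*
$$(1-\delta)\|Du\|_2^2\le\|ADu\|_2^2\le(1+\delta)\|Du\|_2^2.\tag{1.2}$$

For $0<q\le1$ and $\lambda,\rho>0$, consider the problem
$$\min_{\tilde x\in\mathbb R^n}\ \lambda\|D^*\tilde x\|_q^q+\frac12\|A\tilde x-b\|_2^2\tag{1.3}$$
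and its relaxation
$$\min_{\tilde x\in\mathbb R^n,\ \tilde z\in\mathbb R^p}F(\tilde x,\tilde z),\qquad F(\tilde x,\tilde z)=\lambda\|\tilde z\|_q^q+\frac12\|A\tilde x-b\|_2^2+\frac\rho2\|D^*\tilde x-\tilde z\|_2^2.\tag{1.4}$$
Both objectives are continuous and coercive, so minimizers exist.

For $q=1$ these are the analysis LASSO [3, 4] and the relaxed analysis LASSO [5]. Stable recovery by the latter is known under $\delta_{2k}<0.1907$ [5], under $\delta_{2k}<0.2$ with constants independent of $D$ [6], and, as reported in [1], under $\delta_{tk}<\sqrt{(t-1)/(t+8)}$ for some $t>1$ [7]. For the ordinary LASSO with $\lambda$ a sufficiently large multiple of the noise level, the sharp thresholds were found in [8].

Huang, Zhang, Liu and Wang [1] considered all $0<q\le1$. Let $T$ index $k$ largest entries of $D^*x$ in magnitude, and put
$$\sigma=\|(D^*x)_{T^c}\|_q,\qquad C=C(\lambda,\rho)=p\Big(1-\frac q2\Big)\Big(\frac{q\lambda}{\rho}\Big)^{\frac q{2-q}}.$$
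Their two main theorems assume $\|D^*A^*w\|_\infty\le\lambda/2$. Theorem 2.2 of [1] asserts that
$$\|\hat x-x\|_2\le c_0\lambda k^{1-q/2}+c_1\max\{\sigma,\sigma^q\}+c_2\max\{C,C^{1/q}\}\tag{1.5}$$
under the null space property of Definition 2.1 below with $\gamma<3^{1-2/q}$. Theorem 2.3 of [1] asserts that
$$\|\hat x-x\|_2\le c_0\lambda\sqrt k+c_1\sigma+c_2C^{1/q}\tag{1.6}$$
when $\delta_{2k}<1/(1+3^{1/q}\sqrt2)$. The constants depend on $q$ and on the constants in the assumption on $A$. In addition $c_1,c_2$ may depend on $k$, and in (1.6) $c_0$ may depend on $\|D^*D\|_{1,1}$.

The penalty is printed in [1] as $\lambda\|\tilde z\|_q$, whereas the proofs there use $\lambda\|\tilde z\|_q^q$, as in (1.4). The two agree at $q=1$.

**For $q<1$, the assertions (1.5) and (1.6) are false under either reading of the penalty** (Proposition 2.7), so they cannot be proved in the stated range. We prove them in full for $q=1$. For $q<1$ we prove corrected bounds for (1.4), under weaker assumptions on $A$ than those of [1]. A single argument covers every $q$ and both assumptions.

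The proofs in [1, 5] use first-order optimality conditions and split the error into blocks of size $k$. The proofs known to us that reach thresholds of the type in [9] write the tail of the error as a convex combination of sparse vectors; see [8, 9, 10]. We use none of these steps. We compare two values of $F$, distinguish two cases and, for the $D$-RIP, apply a one-line rearrangement inequality.

Several ingredients come from earlier work.

- Comparing objective values and restricting to a cone is the method of [11]. The two-case distinction is familiar from LASSO oracle inequalities [12].
- The $\ell_q$ cone and the rate $\lambda^{1/(2-q)}$ appear in [13], for noiseless sparse recovery without a frame. Random noise is treated in [14].
- Our noise condition is the null consistency condition of [15] with an additive slack.
- The use of $I-A^*A$ is standard in the analysis of iterative hard thresholding [16].
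- Lemma 3.3 is the dual form of the polytope lemma of [9]. The simplification is that only this dual form is needed, and it is immediate.

We write $u_S$ for the vector that agrees with $u$ on $S$ and vanishes elsewhere, and $\|u\|_q^q=\sum_i|u_i|^q$. For $q\le1$ the function $\|\cdot\|_q^q$ is subadditive. The integer $k$ satisfies $1\le k\le p$, and ties among largest entries are broken arbitrarily.

Section 2 states the results, Section 3 lists three lemmas, and Section 4 contains all proofs.

## 2 Main results

**Definition 2.1.** *($\ell_q$ $D$-NSP; see [1, 17]). The matrix $A$ has the $\ell_q$ robust $D$-null space property of order $k$ with constants $\beta,\gamma>0$ if, for every $y\in\mathbb R^n$ and with $S$ indexing $k$ largest entries of $D^*y$ in magnitude,*
$$\|(D^*y)_S\|_2\le\beta\|Ay\|_2+\gamma k^{\frac12-\frac1q}\|(D^*y)_{S^c}\|_q.$$

We measure the noise by any number $\varepsilon\ge0$ such that
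$$\langle w,Ay\rangle\le\frac14\|Ay\|_2^2+\frac\lambda2\|D^*y\|_q^q+\varepsilon^2\qquad\text{for all }y\in\mathbb R^n.\tag{2.7}$$
The choice $\varepsilon=\|w\|_2$ is always admissible. If $q=1$ and $\|D^*A^*w\|_\infty\le\lambda/2$, then $\varepsilon=0$ is admissible, because $\langle w,Ay\rangle=\langle D^*A^*w,D^*y\rangle\le\frac\lambda2\|D^*y\|_1$.

**Theorem 2.2.** *Let $0<q\le1$, let $D$ be a tight frame, and let $A$ have the $\ell_q$ $D$-NSP of order $k$ with $\gamma<3^{-1/q}$. Fix $L>3$ with $\gamma L^{1/q}<1$, and set $\kappa=\beta/(1-\gamma L^{1/q})$. If $b=Ax+w$ and (2.7) holds, then every minimizer $(\hat x,\hat z)$ of (1.4) satisfies*
$$\|\hat x-x\|_2\le C_0\sqrt k\,\lambda^{\frac1{2-q}}+C_1k^{\frac12-\frac1q}\Big(4\sigma^q+2C(\lambda,\rho)+\frac{2\varepsilon^2}\lambda\Big)^{\frac1q},\tag{2.8}$$
*where $C_0=\sqrt{1+L}\,(2L\kappa^2)^{1/(2-q)}$ and $C_1=\sqrt{1+L}\,(L-3)^{-1/q}$.*

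**Theorem 2.3.** *Let $0<q\le1$, let $D$ be a tight frame, and let $\delta=\delta_{2k}<1/\sqrt{10}$. Fix $L>3$ with $\delta\sqrt{1+L^2}<1$, and set $\kappa=\sqrt{1+\delta}\,/(1-\delta\sqrt{1+L^2})$. If $b=Ax+w$ and (2.7) holds, then every minimizer of (1.4) satisfies (2.8), with $C_0,C_1$ given by the same formulas.*

**Corollary 2.4.** *Let $A$ and $D$ be as in either theorem.*

*(a) If $q=1$ and $\|D^*A^*w\|_\infty\le\lambda/2$, then*
$$\|\hat x-x\|_2\le C_0\lambda\sqrt k+\frac{C_1}{\sqrt k}\big(4\sigma+2C(\lambda,\rho)\big),\qquad C(\lambda,\rho)=\frac{\lambda p}{2\rho}.$$
*Thus Theorems 2.2 and 2.3 of [1] hold for $q=1$.*

*(b) If $0<q\le1$ and (2.7) holds with $\varepsilon\le\sqrt k\,\lambda^{1/(2-q)}$, then*
$$\|\hat x-x\|_2\le\big(C_0+12^{1/q}C_1\big)\Big(\sqrt k\,\lambda^{\frac1{2-q}}+k^{\frac12-\frac1q}\big(\sigma+C^{1/q}\big)\Big).$$
*If moreover $\lambda\ge1$, this implies bounds of the forms (1.5) and (1.6).*

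**Remark 2.5.** Our assumptions on $A$ contain those of [1] for every $q$, since $3^{1-2/q}\le3^{-1/q}$ and $1/(1+3^{1/q}\sqrt2)<0.191<1/\sqrt{10}$. Our constants do not involve $\|D^*D\|_{1,1}$. At $q=1$ the threshold $1/\sqrt{10}$ is the case $t=2$ of the condition in [7], so there our contribution is the proof and not the threshold.

The problem without relaxation is covered as well.

**Proposition 2.6.** *Under the assumptions of Theorem 2.2 or Theorem 2.3, every minimizer of (1.3) satisfies (2.8) with $C(\lambda,\rho)$ replaced by $0$.*

The next result explains why the statements of [1] must be changed when $q<1$.

**Proposition 2.7.** *Let $0<q<1$, $D=I$ and $\lambda>0$.*

*(a) Let $A$ be any matrix and let $w=0$. Let $\mathbf 1_T$ be the indicator vector of a set $T$ of size $k$, and put*
$$a=\frac{\|A\mathbf 1_T\|_2^2}{k},\qquad t=\Big(\frac{(1-2^{-q})\lambda}{1+a}\Big)^{\frac1{2-q}},\qquad x=t\mathbf 1_T.$$
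*For all sufficiently large $\rho$, every minimizer of (1.4) has $\|\hat x-x\|_2>\sqrt k\,t/2$.*

*(b) Let $A_0g=0$ with $\|g\|_2=1$, and fix $\eta,\rho>0$. For $s>0$, form $A$ by appending the row $sg^*$ to $A_0$. Take $x=0$ and $w=(0,\dots,0,\eta/s)^*$. Then $\|A^*w\|_\infty\le\eta$, yet the minimizers of (1.4) satisfy $\|\hat x-x\|_2\to\infty$ as $s\to0$.*

*(c) Replace $\|\tilde z\|_q^q$ by $\|\tilde z\|_q$ in (1.4). Let $A$ be any matrix with $n\ge2$, and let $w=0$. For every $B>0$ there are $\rho\ge1$ and a $2$-sparse $x$ such that every minimizer has $\|\hat x-x\|_2>B$.*

**Remark 2.8.** In (a) we have $\sigma=0$, so as $\rho\to\infty$ the right sides of (1.5) and (1.6) tend to fixed multiples of $\lambda$. Since $t/\lambda\to\infty$ as $\lambda\to0$, both bounds fail. Part (a) also shows that the first term of (2.8) has the correct order in $\lambda$ and $k$.

In (b), $A$ inherits the null space property of $A_0$ with the same constants, and $\delta_{2k}$ grows by at most $s^2$. So no bound on $\|D^*A^*w\|_\infty$, however small, can replace (2.7).

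In (c), with $k\ge2$, the right sides of (1.5) and (1.6) are bounded over $\rho\ge1$. So both bounds also fail for the penalty as printed.

The argument of [1] first breaks at its Lemma 3.1(a), whose derivation would need $\|D^*h\|_1\le\|D^*h\|_q^q$ for the error $h$.

**Remark 2.9.** Proposition 2.7 applies to underdetermined matrices that satisfy the assumptions of [1]. Let $n\ge4k$ and $g=n^{-1/2}(1,\dots,1)^*$, and let the rows of $A_0$ be an orthonormal basis of $g^\perp$. Then $\|A_0y\|_2^2=\|y\|_2^2-\langle g,y\rangle^2$, so $\delta_{2k}\le2k/n$. For $|S|=k$ we also have
$$\|y_S\|_2\le\|A_0y\|_2+\sqrt{k/n}\,|\langle g,y\rangle|\le\|A_0y\|_2+\sqrt{k/n}\,\big(\|y_S\|_2+\|y_{S^c}\|_q\big).$$
This gives the null space property with $\beta=2$ and $\gamma=2k^{1/q}/\sqrt n$. Both assumptions therefore hold for large $n$.

## 3 Technical lemmas

For a minimizer $(\hat x,\hat z)$ of (1.4), put $h=\hat x-x$ and $v=D^*h$. Let $S$ index $k$ largest entries of $v$ in magnitude, and set
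$$\alpha=\frac{\|v_S\|_2}{\sqrt k},\qquad E=4\sigma^q+2C(\lambda,\rho)+\frac{2\varepsilon^2}{\lambda}.$$
The choice of $S$ and Hölder's inequality give
$$\|v_{S^c}\|_\infty\le\alpha,\qquad\|v_S\|_q^q\le k\alpha^q.\tag{3.9}$$

**Lemma 3.1.** *(a) For all $\tilde x$ and $\tilde z$,*
$$F(\tilde x,\tilde z)\ge\lambda\|D^*\tilde x\|_q^q+\frac12\|A\tilde x-b\|_2^2-\lambda C(\lambda,\rho).$$
*(b) If (2.7) holds, then*
$$\frac{\|Ah\|_2^2}{2\lambda}+\|v_{S^c}\|_q^q\le3k\alpha^q+E.\tag{3.10}$$

**Lemma 3.2.** *Let $L>3$ and $\kappa>0$. Suppose that (3.10) holds and that*
$$\|v_{S^c}\|_q^q\le Lk\alpha^q\quad\Longrightarrow\quad\sqrt k\,\alpha\le\kappa\|Ah\|_2.\tag{3.11}$$
*Then (2.8) holds.*

**Lemma 3.3.** *Let $f,u\in\mathbb R^p$ with $\|u\|_\infty\le\mu$ and $\|u\|_1\le k\mu$. If $R$ indexes $k$ largest entries of $f$ in magnitude, then $\langle f,u\rangle\le\sqrt k\,\mu\|f_R\|_2$.*

## 4 Proofs

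By Lemmas 3.1 and 3.2, each theorem reduces to the implication (3.11).

**The proof of Theorem 2.2.** If $\|v_{S^c}\|_q^q\le Lk\alpha^q$, then Definition 2.1 gives
$$\sqrt k\,\alpha\le\beta\|Ah\|_2+\gamma L^{1/q}\sqrt k\,\alpha.$$
This is (3.11). □

**The proof of Theorem 2.3.** Suppose that $\|v_{S^c}\|_q^q\le Lk\alpha^q$. By (3.9),
$$\|v_{S^c}\|_1\le\alpha^{1-q}\|v_{S^c}\|_q^q\le Lk\alpha.$$
Let $G=D^*(I-A^*A)D$ and $g=Gv_S$. Apply Lemma 3.3 with $f=g_{S^c}$, $u=v_{S^c}$ and $\mu=L\alpha$, and then apply the Cauchy–Schwarz inequality. This gives a set $R$ of size $k$ with
$$\langle g,v\rangle\le\sqrt k\,\alpha\big(\|g_S\|_2+L\|g_{R\setminus S}\|_2\big)\le\sqrt k\,\alpha\sqrt{1+L^2}\,\|g_{S\cup R}\|_2.$$

By (1.2), $|\langle Gu,u\rangle|\le\delta\|Du\|_2^2\le\delta\|u\|_2^2$ for every $2k$-sparse $u$. The principal submatrix of the symmetric matrix $G$ on $S\cup R$ therefore has operator norm at most $\delta$. Hence $\|g_{S\cup R}\|_2\le\delta\sqrt k\,\alpha$.

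Finally, $DD^*=I$ gives $v=Gv+D^*A^*Ah$. Taking the inner product with $v_S$ and using (1.2) again, we obtain
$$k\alpha^2=\langle g,v\rangle+\langle ADv_S,Ah\rangle\le\delta\sqrt{1+L^2}\,k\alpha^2+\sqrt{1+\delta}\,\sqrt k\,\alpha\|Ah\|_2.$$
This yields (3.11). □

**The proof of Lemma 3.1.** (a) On $r\ge0$, the function $\lambda r^q-\rho r^2/2$ is largest at $r^{2-q}=q\lambda/\rho$, where it equals $\lambda C/p$. Summing over the coordinates gives
$$\lambda\|D^*\tilde x\|_q^q-\lambda\|\tilde z\|_q^q\le\lambda\|D^*\tilde x-\tilde z\|_q^q\le\frac\rho2\|D^*\tilde x-\tilde z\|_2^2+\lambda C.$$

(b) From $F(\hat x,\hat z)\le F(x,D^*x)$ and part (a),
$$\frac12\|Ah\|_2^2+\lambda\big(\|D^*x+v\|_q^q-\|D^*x\|_q^q\big)\le\langle w,Ah\rangle+\lambda C.\tag{4.12}$$
By subadditivity on $T$ and on $T^c$, the bracket is at least
$$\|v_{T^c}\|_q^q-\|v_T\|_q^q-2\sigma^q\ge\|v_{S^c}\|_q^q-\|v_S\|_q^q-2\sigma^q.$$
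Bound $\langle w,Ah\rangle$ by (2.7) and multiply by $2/\lambda$. The result is
$$\frac{\|Ah\|_2^2}{2\lambda}+\|v_{S^c}\|_q^q\le3\|v_S\|_q^q+E,$$
and (3.9) gives (3.10). □

**The proof of Lemma 3.2.** Put
$$M=\max\Big\{\alpha,\ \Big(\frac{E}{(L-3)k}\Big)^{1/q}\Big\}.$$
The right side of (3.10) is at most $LkM^q$, so by (3.9)
$$\|h\|_2^2=\|v\|_2^2\le k\alpha^2+\alpha^{2-q}\|v_{S^c}\|_q^q\le(1+L)kM^2.$$
If $M>\alpha$, then $\sqrt{(1+L)k}\,M$ is the second term of (2.8). If $M=\alpha$, the premise of (3.11) holds, and
$$kM^2\le\kappa^2\|Ah\|_2^2\le2\lambda\kappa^2LkM^q.$$
Then $M\le(2L\kappa^2\lambda)^{1/(2-q)}$, which gives the first term of (2.8). □

**The proof of Lemma 3.3.** With $\tau=\min_{i\in R}|f_i|$,
$$\langle f,u\rangle\le\sum_{i\in R}(|f_i|-\tau)|u_i|+\tau\|u\|_1\le\mu\sum_{i\in R}(|f_i|-\tau)+k\mu\tau=\mu\|f_R\|_1\le\sqrt k\,\mu\|f_R\|_2.\qquad\square$$

This completes the proofs of both theorems. The consequences and the counterexamples remain.

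**The proof of Corollary 2.4.** For (a), take $\varepsilon=0$ in (2.8). For (b), note that $E\le12\max\{\sigma^q,\,C,\,k\lambda^{q/(2-q)}\}$. When $\lambda\ge1$, we have $\sqrt k\,\lambda^{1/(2-q)}\le\sqrt k\,\lambda\le k^{1-q/2}\lambda$. □

**The proof of Proposition 2.6.** Comparing the values of (1.3) at $\hat x$ and $x$ gives (4.12) with $C=0$. The rest of the argument is unchanged. □

**The proof of Proposition 2.7.** (a) Put $\theta=1-2^{-q}$, and suppose that $\|h\|_2\le\sqrt k\,t/2$. Hölder's inequality gives $\|h_T\|_q^q\le k(t/2)^q$, so $\|\hat x\|_q^q\ge\theta kt^q$. By Lemma 3.1(a) and the choice of $t$,
$$\lambda\theta kt^q-\lambda C(\lambda,\rho)\le F(\hat x,\hat z)\le F(0,0)=\frac12akt^2\le\frac12\lambda\theta kt^q.$$
This is impossible for large $\rho$, because $C(\lambda,\rho)\to0$.

(b) Here $b=w$ and $A^*w=\eta g$, so $\|A^*w\|_\infty\le\eta$. Expanding the square in $F$ gives
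$$-\eta\|\hat x\|_2\le F(\hat x,\hat z)-\frac12\|w\|_2^2\le F\Big(\frac gs,\frac gs\Big)-\frac12\|w\|_2^2=\frac{\lambda\|g\|_q^q}{s^q}+\frac12-\frac\eta s.$$
Since $q<1$, the right side tends to $-\infty$ as $s\to0$.

(c) Let $e_1,e_2$ be the first two coordinate vectors, and put $K=\frac12(B+2)^2\|Ae_2\|_2^2$. Fix $\rho\ge1$ with $\rho/2>\lambda(B+1)+K$. For $N>0$, take
$$x=(N+B+1)e_1+(B+2)e_2.$$
Suppose that some minimizer has $\|\hat x-x\|_2\le B$, and set $r=\|\hat x-\hat z\|_2$. Comparison with the point $\tilde x=\tilde z=(N+B+1)e_1$ gives
$$\lambda\|\hat z\|_q+\frac\rho2r^2\le\lambda(N+B+1)+K.\tag{4.13}$$
Since $\|\hat z\|_q\ge|\hat z_1|\ge N+1-r$, it follows that $\rho r^2/2\le\lambda(B+r)+K$. The choice of $\rho$ then forces $r\le1$.

Hence $|\hat z_1|\ge N$ and $|\hat z_2|\ge1$. By convexity of $\xi\mapsto\xi^{1/q}$,
$$\|\hat z\|_q\ge(N^q+1)^{1/q}\ge N+\frac{N^{1-q}}q.$$
Now (4.13) gives $N^{1-q}\le q(B+1+K/\lambda)$, which fails for large $N$. □

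## References

[1] Huang J, Zhang F, Liu X, Wang J. Analysis non-sparse recovery for non-convex relaxed $\ell_q$ minimization. Optimization Online, 2021.

[2] Candès E J, Eldar Y C, Needell D, Randall P. Compressed sensing with coherent and redundant dictionaries. Applied and Computational Harmonic Analysis, 2011, 31(1): 59-73.

[3] Elad M, Milanfar P, Rubinstein R. Analysis versus synthesis in signal priors. Inverse Problems, 2007, 23(3): 947-968.

[4] Lin J, Li S. Sparse recovery with coherent tight frames via analysis Dantzig selector and analysis LASSO. Applied and Computational Harmonic Analysis, 2014, 37(1): 126-139.

[5] Tan Z, Eldar Y C, Beck A, Nehorai A. Smoothing and decomposition for analysis sparse recovery. IEEE Transactions on Signal Processing, 2014, 62(7): 1762-1774.

[6] Shen Y, Han B, Braverman E. Stable recovery of analysis based approaches. Applied and Computational Harmonic Analysis, 2015, 39(1): 161-172.

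[7] Ge H, Wen J, Chen W, et al. Stable sparse recovery with three unconstrained analysis based approaches. Preprint, 2018.

[8] Zhang R Y. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.

[9] Cai T T, Zhang A. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Transactions on Information Theory, 2014, 60(1): 122-132.

[10] Li P, Ge H, Geng P. Signal and image reconstruction with tight frames via unconstrained $\ell_1-\alpha\ell_2$-analysis minimizations. arXiv:2112.14510.

[11] Bickel P J, Ritov Y, Tsybakov A B. Simultaneous analysis of Lasso and Dantzig selector. Annals of Statistics, 2009, 37(4): 1705-1732.

[12] Bühlmann P, van de Geer S. Statistics for High-Dimensional Data. Springer, 2011.

[13] Hu Y, Li C, Meng K, Qin J, Yang X. Group sparse optimization via $\ell_{p,q}$ regularization. Journal of Machine Learning Research, 2017, 18(30): 1-52.

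[14] Li X, Hu Y, Li C, Yang X, Jiang T. Sparse estimation via lower-order penalty optimization methods in high-dimensional linear regression. Journal of Global Optimization, 2023, 85: 315-349.

[15] Zhang C-H, Zhang T. A general theory of concave regularization for high-dimensional sparse estimation problems. Statistical Science, 2012, 27(4): 576-593.

[16] Foucart S, Rauhut H. A Mathematical Introduction to Compressive Sensing. Birkhäuser, 2013.

[17] Foucart S. Stability and robustness of $\ell_1$-minimizations with Weibull matrices and redundant dictionaries. Linear Algebra and its Applications, 2014, 441: 4-21.
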